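# How many moment restrictions can be weighted efficiently under strong mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation from $r\to\infty$ moment restrictions under the conditions of Zhang, Shi, Tian and Xiao (2019): $\sum_k k\alpha(k)^{1-2/\gamma}<\infty$ and bounded coordinate moments of order $2\gamma$. We fix the parameter dimension, confine the spectral density eigenvalues to $[1,\Lambda]$, and drop their moment condition on the influence function. If $r=O(n^{\gamma/(3\gamma-2)})$, a localized smoothed generalized empirical likelihood (SGEL) estimator with a suitable bandwidth is efficient. No estimator can extend this range for all permitted mixing rates. In a location model with an explicit mixing rate, once $r$ exceeds the threshold by more than a factor $\ln^3n$, the minimax ratio of mean squared error to optimal GMM variance tends to the Kantorovich constant $(1+\Lambda)^2/(4\Lambda)$. Equal weighting is then asymptotically minimax.

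*AMS subject classifications:* primary 62G20; secondary 62C20, 62M10

*Keywords:* Kantorovich inequality; Many moment restrictions; Minimax lower bound; Smoothed generalized empirical likelihood; Weak dependence

## 1. Introduction

Time series models often supply far more moment restrictions than parameters, and the benefit depends on learning how to weight them. Consider a stationary sample $X_1,\dots,X_n$ and a parameter $\theta_0\in\Theta\subset\mathbb R^p$ satisfying
$$\mathrm E\{g(X_t,\theta_0)\}=0\in\mathbb R^r .$$
Write $g_t(\theta)=g(X_t,\theta)$, $g_t=g_t(\theta_0)$, $\bar g=n^{-1}\sum_t g_t$, $G=\mathrm E\{\nabla_\theta g_t(\theta_0)\}$ and $V_n=\operatorname{var}(\sqrt n\,\bar g)$. The benchmark is the optimal GMM variance $(G^\top V_n^{-1}G)^{-1}$ [12]. For fixed $r$ it is attained by SGEL [2,15], and Sueishi [16] recently showed that it is a local asymptotic minimax bound under strong mixing.

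Growing $r$ was treated in [7] for independent data. For dependent data, Chang et al. [4] used blocking and Zhang et al. [17] used smoothing. Both assume $\sum_k k\alpha(k)^{1-2/\gamma}<\infty$ and bounded coordinate moments of order $2\gamma$. The normal limit in [17] also requires $r^3h_n^2=o(n^{1-2/\gamma})$, where $h_n$ is the bandwidth, and a bounded $\gamma$th moment of the standardized influence function. We call this last requirement, display (4) in [17], the *directional condition*. With the sufficient condition $r=o(h_n)$ for efficiency from [4], the permitted range is $r^5=o(n^{1-2/\gamma})$.

Later work reaches larger dimensions for other purposes. Chang et al. [5] use penalization to select among the restrictions. Shen and Xu [14] approach $n^{2/3}$ for the likelihood ratio with independent, sub-Gaussian, just-identified moments. We know of no published bound on the number of restrictions that an arbitrary estimator can weight efficiently under the conditions of [4,17].

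We show that, for fixed $p$, a bounded spectral density and no directional condition, this number has the order
$$r_*=n^{\gamma/(3\gamma-2)}.$$
For $\gamma=4$ the exponent is $2/5$, compared with $1/10$ above. As $\gamma\to\infty$ it decreases to $1/3$. Thus the cubic growth conditions in [4,17] reflect a real limit on what the data reveal. Beyond $r_*$ we find the exact minimax loss in a location model. It equals the classical worst-case loss of unweighted least squares [3], so no use of the data improves on equal weights in the worst case.

Section 2 gives the upper bound and Section 3 the lower bound. Section 4 discusses bandwidths and gives, for $\gamma\le4$, an inconsistency example that does satisfy the directional condition. Section 5 concludes, and the Appendix contains the proofs.

## 2. Smoothed generalized empirical likelihood below the threshold

Throughout, $p$ is fixed, $r\to\infty$, and the model may change with $n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $Z\sim\mathcal N(0,1)$. Given kernel weights $\kappa$, let $\kappa_2=\sum_k\kappa(k)^2$ and
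$$y_t(\theta)=\frac1{\kappa_2\sqrt n}\sum_{s=1}^n\kappa(t-s)g_s(\theta),\qquad \langle x_t\rangle=\kappa_2\sum_{t=1}^n x_t .$$
Up to scaling, the SGEL criterion of [17] is
$$Q(\theta)=\sup_\nu Q(\theta,\nu),\qquad Q(\theta,\nu)=\langle\rho\{\nu^\top y_t(\theta)\}\rangle ,$$
where all arguments must lie in the domain of the link $\rho$.

Fix $\gamma>2$, $\Lambda>1$ and $A>\mathrm E|Z|^{2\gamma}$. Call a nonincreasing sequence $\alpha$, not depending on $n$, *admissible* if $\sum_k k\alpha(k)^{1-2/\gamma}<\infty$. We use the following conditions.

**(B.1)** The process $(X_t)$ is strictly stationary, with strong mixing coefficients bounded by an admissible $\alpha$.

**(B.2)** $\mathrm E g_t=0$ and $\max_j\mathrm E|g_{t,j}|^{2\gamma}\le A$.

**(B.3)** For every $\omega$, the eigenvalues of $f(\omega)=\sum_k\mathrm E(g_kg_0^\top)e^{-ik\omega}$ lie in $[1,\Lambda]$.

**(B.4)** The set $\Theta$ contains a ball of fixed radius about $\theta_0$ on which $g$ is twice continuously differentiable. There, every first and second partial derivative of every coordinate has an envelope with second moment at most $A$. The singular values of $G$ lie in $[1/A,A]$.

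**(B.5)** The weights sum to one, vanish for $|k|>h_n\ge1$, and satisfy $\sum_{k\in\mathbb Z}|\kappa(k+1)-\kappa(k)|\le A/h_n$. The link is concave on an open interval containing zero and is $C^3$ near zero. It is normalized so that $\rho(0)=0$ and $\rho'(0)=-\rho''(0)=1$.

Conditions (B.1), (B.2) and (B.4) come from [17]. Condition (B.3) imposes their eigenvalue bounds at all frequencies. Condition (B.5) covers the truncated, Bartlett and Parzen kernels, and the empirical likelihood, exponential tilting and continuous updating links.

Choose $\tau_n\to\infty$ with $\tau_n^2=O(r)$ and $r\tau_n=o(\sqrt n)$. We call $\hat\theta_n$ a *localized SGEL estimator* if it has two properties:

- It minimizes $Q$ over a possibly random set which, for each fixed $K$, contains $\{\|\theta-\theta_0\|\le K/\sqrt n\}$ with probability tending to one.
- It satisfies $\|\hat\theta_n-\theta_0\|=O_p(\tau_n/\sqrt n)$.

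One example is the minimizer over the closed ball of radius $\tau_n/\sqrt n$ about a $\sqrt n$-consistent pilot. It exists because $Q$ is lower semicontinuous. If $r^3=o(n)$, the global minimizer is another example whenever it has the rate $\sqrt{r/n}$ stated in Theorem 1 of [17].

Define
$$U=\kappa_2^{-1}\operatorname{var}\Big\{\sum_k\kappa(k)g_{t-k}\Big\},\qquad \mathcal I=G^\top U^{-1}G,\qquad \Sigma_n=\mathcal I^{-1}G^\top U^{-1}V_nU^{-1}G\,\mathcal I^{-1}.$$

**Theorem 1.** *Assume (B.1)–(B.5), $r=O(r_*)$ and $r^2h_n=o(n)$.*

*(i) Every localized SGEL estimator satisfies $\sqrt n\,\Sigma_n^{-1/2}(\hat\theta_n-\theta_0)\rightsquigarrow\mathcal N(0,I_p)$.*

*(ii) If $\liminf h_n/r^{1-2/\gamma}>0$, then $\Sigma_n-(G^\top V_n^{-1}G)^{-1}\to0$. For every $r=O(r_*)$, some bandwidth depending only on $r,\gamma,\alpha$ satisfies $r^2h_n=o(n)$ and gives the same conclusion.*

For independent data the proof works with $h_n=1$ under $r^2=o(n)$ alone. The smaller threshold $r_*$ is therefore caused by serial dependence.

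## 3. Minimax efficiency loss above the threshold

Let $\iota=r^{-1/2}(1,\dots,1)^\top$ and consider the common-mean model
$$g(x,\theta)=x-\theta\iota,\qquad \Theta=[-2,2].$$
Let $\mathcal P_n(\alpha)$ consist of the laws satisfying (B.1)–(B.3) with $|\theta_0|\le1$. When $r^2=o(n)$, a range that contains the transition, they all satisfy Conditions (A.1)–(A.3) of [17]. In particular, Davydov's inequality gives $\|n^{-1}\sum_tg_tg_t^\top-\mathrm Eg_tg_t^\top\|_F=O_p(r/\sqrt n)$.

With $\sigma_P^2=(\iota^\top V_n^{-1}\iota)^{-1}$ and $0<T\le\infty$, define
$$R_n(T)=\inf_{\hat\theta}\sup_{P\in\mathcal P_n(\alpha)}\mathrm E_P\min\Big\{\frac{n(\hat\theta-\theta_0)^2}{\sigma_P^2},\,T\Big\},\qquad \mathcal K=\frac{(1+\Lambda)^2}{4\Lambda}.$$
The infimum is over all estimators, including penalized ones. For $T=\infty$, GMM with known $V_n$ has risk exactly one. The unweighted estimator $\iota^\top\bar X$ has risk $(\iota^\top V_n\iota)(\iota^\top V_n^{-1}\iota)$, which is at most $\mathcal K$ by the Kantorovich inequality [3].

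**Theorem 2.** *(i) Let $\alpha(k)=2\{k\ln(k+1)\}^{-2\gamma/(\gamma-2)}$, which is admissible. If $r/(r_*\ln^3n)\to\infty$, then*
$$\lim_n R_n(\infty)=\mathcal K,\qquad \liminf_n R_n(T)\ge\mathrm E\min(\mathcal KZ^2,T)\quad\text{for every }T.$$

*(ii) If only $\limsup r/r_*=\infty$, the same conclusions hold along a subsequence, for some admissible $\alpha$.*

**Corollary 1.** *The efficient limit $R_n(T)\to\mathrm E\min(Z^2,T)$ holds for all finite $T$ and all admissible $\alpha$ if and only if $r=O(n^{\gamma/(3\gamma-2)})$.*

The least favourable series is Gaussian white noise plus about $M$ long bursts, where $M\to\infty$ slowly. The bursts are negligible in each coordinate, but they alter the long-run variance in about $M^2$ directions. There are enough bursts for every projection of $\sqrt n\,\bar g$ to be asymptotically normal. There are too few to locate the one direction that determines the optimal weights.

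Rare long runs are a classical way to show that mixing conditions are sharp; see [9]. Here they hide the weight matrix while the central limit theorem remains valid.

## 4. Implementation issues

Theorem 1 gives efficiency with $h_n=\lceil r^{1-2/\gamma}\rceil$ whenever $r=o(r_*)$. The choice $h_n=\lfloor n/(r^2\ln n)\rfloor$ needs no knowledge of $\gamma$ and works whenever $r^{3-2/\gamma}\ln n=O(n)$.

The class in Theorem 2 does not impose the directional condition. For $\gamma\le4$, adding that condition does not rescue the global estimator of [17]. The next result covers their truncated kernel and the bandwidth order $n^{1/3}$ that they discuss.

**Theorem 3.** *Let $2<\gamma\le4$, $r/(r_*\ln^3n)\to\infty$ and $r=o(n)$. Use $\rho(v)=\ln(1+v)$ on $(-1,\infty)$ and the truncated kernel with $n^{1/5}\le h_n\le n^{1/2}$. There is a model, affine in $\theta\in[-1,1]$ and with $\theta_0=0$, that satisfies (A.1)–(A.3) of [17], the directional condition and (B.3), in which the global minimizer of $Q$ equals $1$ with probability tending to one.*

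## 5. Conclusion

Under (B.1)–(B.5), localized SGEL is efficient for as many restrictions as any estimator can handle over all admissible mixing rates. Beyond that range the minimax loss can jump from one to the Kantorovich constant. We have not treated growing $p$, nor determined the minimax threshold in the smaller class defined by the directional condition.

## Appendix

Constants $C$ do not depend on $n$, and "w.p.a.1" means with probability approaching one. Write $h=h_n$, $a=2\gamma/(\gamma-2)$ and $\ell=n^{1/(a+1)}$. Then
$$1-2/\gamma=2/a,\qquad a/\gamma=a/2-1,\qquad r_*=\ell^{a/2}=(n/\ell)^{1/2}.$$

We use three published inequalities. In the first two, $\xi$ and $\eta$ are measurable with respect to $\sigma$-fields with mixing coefficient at most $\alpha$.

- *Davydov* [8]: $|\operatorname{cov}(\xi,\eta)|\le8\alpha^{1-1/s-1/t}\|\xi\|_{L^s}\|\eta\|_{L^t}$ when $1/s+1/t<1$.
- *Dehling and Philipp* [6]: for vectors of any dimension with norms at most one, $|\mathrm E\xi^\top\eta-\mathrm E\xi^\top\mathrm E\eta|\le C\alpha$ with $C$ absolute.
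- *Burkholder* [11, Theorem 2.11]: real martingale differences satisfy $\mathrm E|\sum x_j|^4\le C\,\mathrm E[\{\sum\mathrm E(x_j^2\mid\mathcal F_{j-1})\}^2+\max x_j^4]$.

Taking $\eta$ to be the direction of $\mathrm E(\xi\mid\mathcal G)-\mathrm E\xi$ in the second inequality gives
$$\mathrm E\|\mathrm E(\xi\mid\mathcal G)-\mathrm E\xi\|\le C\alpha\qquad(\|\xi\|\le1).\tag{1}$$
This also applies to matrices in the Frobenius norm.

### A.1. Preliminary lemmas

The assumptions of Theorem 1 hold in this subsection. Admissibility and monotonicity give $\alpha(k)=o(k^{-a})$, and hence $\sum_{k>L}\alpha(k)^{1-1/\gamma}=o(L^{-a/2})$. We can therefore choose positive integers $b_0=o(\ell)$ and $L_0=o(r^{2/a})$ such that
$$n\alpha(b_0)/b_0\to0,\qquad r\sum_{k>L_0}\alpha(k)^{1-1/\gamma}\to0 .$$
Put $b=\max(h,b_0,L_0)$ and $N=\lceil n/b\rceil$. Since $r=O(\ell^{a/2})$ and $r^2h=o(n)$,
$$\varepsilon:=r^2b/n\to0,\qquad N\alpha(b)\to0.\tag{2}$$
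By (B.3), the eigenvalues of $\operatorname{var}(\sum c_tg_t)$ lie between $\sum c_t^2$ and $\Lambda\sum c_t^2$.

**Lemma A.1.** *For an interval $I$ and constants $|c_t|\le1$, $\mathrm E\|\sum_{t\in I}c_tg_t\|^4\le Cr^2|I|^2$.*

**Proof.** Fix a coordinate $x_t=g_{t,j}$ and times $t_1\le\dots\le t_4$ with largest gap $k$. With $\alpha(0)=1$, Davydov's inequality gives
$$|\mathrm Ex_{t_1}x_{t_2}x_{t_3}x_{t_4}|\le C\alpha(k)^{1-2/\gamma}+|\mathrm Ex_{t_1}x_{t_2}|\,|\mathrm Ex_{t_3}x_{t_4}|.$$
There are at most $3|I|(k+1)^2\le3|I|^2(k+1)$ such quadruples. Both terms therefore sum to $O(|I|^2)$. Finally use $\|v\|^4\le r\sum_jv_j^4$. □

**Lemma A.2.** *If $m/L_0\to\infty$, then $\|V_m-f(0)\|\to0$. If $h/L_0\to\infty$, then $\|U-f(0)\|\to0$. For deterministic unit vectors $u=u_n$, $\sqrt n\,u^\top\bar g/(u^\top V_nu)^{1/2}\rightsquigarrow\mathcal N(0,1)$.*

**Proof.** We have $\|\mathrm Eg_kg_0^\top\|\le Cr\alpha(k)^{1-1/\gamma}$. Thus $f$ is uniformly within $o(1)$ of a bounded trigonometric polynomial of degree $L_0$. Bernstein's derivative inequality yields
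$$\|f(\omega)-f(0)\|\le CL_0|\omega|+o(1).$$
The matrix $U$ averages $f$ against a probability density on $[-\pi,\pi]$. By (B.5) and summation by parts, that density is at most $C/(h\omega^2)$. Splitting at $|\omega|=(hL_0)^{-1/2}$ gives $\|U-f(0)\|\le C(L_0/h)^{1/2}+o(1)$. The same argument applies to $V_m$.

Choose $m$ with $m/b\to\infty$ and $r^2m/n\to0$. Divide the sample into blocks of length $m$ separated by gaps of length $b$. The gaps and the remainder contribute variance $o(1)$ to $\sqrt n\,u^\top\bar g$. The characteristic function of the sum over blocks factorizes up to an error $CN\alpha(b)\to0$. The block variances sum to $u^\top V_nu+o(1)$, and the fourth moments sum to $O(r^2m/n)$. Lyapunov's theorem applies. □

Let $I_i=((i-1)b,ib]$ and $\mathcal G_i=\sigma(X_t:t\le ib)$. Sums over $I_i$ are restricted to $1\le t\le n$. A variable is *local to $i$* if it depends only on the observations in $I_{i-1}\cup I_i\cup I_{i+1}$.

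**Lemma A.3.** *If the centred vectors $\xi_i$ are local to $i$ and $\sum_{i\le N}\mathrm E\|\xi_i\|^2\to0$, then $\max_{k\le N}\|\sum_{i\le k}\xi_i\|=o_p(1)$.*

**Proof.** W.p.a.1 every $\xi_i$ equals $\tilde\xi_i=\xi_i\mathbf 1(\|\xi_i\|\le1)$. By (1),
$$\sum_i\mathrm E\|\mathrm E(\tilde\xi_i\mid\mathcal G_{i-3})\|\le\sum_i\mathrm E\|\xi_i\|^2+CN\alpha(b)\to0 .$$
Within each residue class modulo four, the vectors $\tilde\xi_i-\mathrm E(\tilde\xi_i\mid\mathcal G_{i-3})$ are martingale differences. Apply Doob's inequality. □

Put $y_t=y_t(\theta_0)$ and
$$S=\langle y_t\rangle=n^{-1/2}\sum_tc_tg_t,\qquad s_j=n^{-1/2}\sum_{t\in I_j}c_tg_t,\qquad \nu_0=U^{-1}S.$$
Here $|c_t|\le C$, and $c_t=1$ except for at most $2h$ indices. Hence $\|S-\sqrt n\,\bar g\|=o_p(1)$ and $\|\nu_0\|=O_p(\sqrt r)$. Since $\kappa_2\asymp1/h$, Lemma A.1 gives
$$\mathrm E\|y_t\|^4\le C(rh/n)^2,\qquad \mathrm E\|s_j\|^4\le C(rb/n)^2,\qquad\max_j\|s_j\|=o_p(1).\tag{3}$$

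The next lemma applies martingale approximation, in the spirit of Gordin [10], in both time directions. It saves the factor $\sqrt r$ that the Cauchy–Schwarz inequality would lose in products with $\nu_0$.

**Lemma A.4.** *There are $\mathcal G_j$-measurable vectors $d_j$ such that*
$$\mathrm E(d_j\mid\mathcal G_{j-2})=0,\quad \|d_j\|\le2,\quad \sum_j\|\mathrm E(d_jd_j^\top\mid\mathcal G_{j-2})\|\le C,\quad \sum_j\|s_j-d_j\|=o_p(1).$$
*Moreover, $\nu_0=W_i+R_i$, where $\max_i\|R_i\|=o_p(1)$ and*
$$\mathrm E|u^\top W_i|^k\le C\,\mathrm E\|u\|^k\qquad(k=2,4)\tag{4}$$
*for every random vector $u$ local to $i$.*

**Proof.** Let $\tilde s_j=s_j\mathbf 1(\|s_j\|\le1)$, $e_j=\mathrm E(\tilde s_j\mid\mathcal G_{j-2})$ and $q_j=\|\mathrm E(\tilde s_j\tilde s_j^\top\mid\mathcal G_{j-2})\|$. By (1)–(3),
$$\sum_j\mathrm E\|e_j\|\le C\{\varepsilon+N\alpha(b)\}\to0.$$
Also $\|\mathrm E\tilde s_j\tilde s_j^\top\|\le Cb/n$, so (1) gives $\sum_jq_j\le C_0+o_p(1)$. The vectors
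$$d_j=(\tilde s_j-e_j)\,\mathbf 1\Big(\sum_{i\le j}q_i\le C_0+1\Big)$$
have the stated properties, because the indicator is $\mathcal G_{j-2}$-measurable.

Construct $d_j'$ in the same way with time reversed, and set
$$W_i=U^{-1}\Big(\sum_{j\ge i+3}d_j+\sum_{j\le i-3}d_j'\Big).$$
Then $\max_i\|R_i\|\le5\max_j\|s_j\|+o_p(1)=o_p(1)$.

For the first sum in $W_i$, condition on $\mathcal G_{i+1}$, which fixes $u$. Burkholder's inequality, applied separately to odd and even $j$, bounds the conditional fourth moment by $C\|u\|^4$. The conditional second moment is then at most $C\|u\|^2$. The second sum is symmetric, and (4) follows. □

Write $v_t=\nu_0^\top y_t$, $\hat U=\langle y_ty_t^\top\rangle$, $\dot g_t=\nabla_\theta g_t(\theta_0)$ and $\hat G=n^{-1}\sum_tc_t\dot g_t$.

**Lemma A.5.** *The following hold.*

*(a) $\max_t\|y_t\|$, $\max_t|v_t|$ and $\langle v_t^4\rangle$ are $o_p(1)$.*

*(b) $\|\hat U-U\|$ and $\|\hat U\nu_0-S\|$ are $o_p(1)$.*

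*(c) $\sum_t\|\dot g_t^\top\nu_0\|^2=O_p(nr)$ and $\|\hat G-G\|=o_p(r^{-1/2})$.*

**Proof.** (a) Lemma A.4 and (3) give $\langle v_t^4\rangle=O_p(r^2h/n)$.

For intervals $I\subset I_{i-1}\cup I_i\cup I_{i+1}$, let $S_I=n^{-1/2}\sum_{s\in I}g_s$. Both $\|S_I\|$ and $|S_I^\top W_i|$ have fourth moments at most $C(r|I|/n)^2$. Their maxima over the $2^k$ dyadic subintervals at level $k$ thus have $L^4$ norms at most $C2^{-k/4}(rb/n)^{1/2}$. Summing over $k$ shows that their maxima over all $I$ have fourth moments at most $C(rb/n)^2$.

For $t\in I_i$, summation by parts expresses $y_t$ as a combination of these $S_I$ whose absolute coefficients sum to at most $C$. Summing the fourth moments over $i$ gives $O(\varepsilon)$. Together with $\max_i\|R_i\|=o_p(1)$, this proves (a).

(b) Let $\Delta_i=\kappa_2\sum_{t\in I_i}(y_ty_t^\top-\mathrm Ey_ty_t^\top)$ and $T_k=\sum_{i\le k}\Delta_i$. By (3), $\sum_i\mathrm E\|\Delta_i\|_F^2\le C\varepsilon$, so Lemma A.3 gives $\max_k\|T_k\|_F=o_p(1)$. Since $\|\mathrm E\hat U-U\|\le Ch/n=o(r^{-1/2})$, the first claim follows. For the second it suffices to show that
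$$\sum_{i,j}\Delta_iU^{-1}s_j=o_p(1).$$

The terms with $j\ge i+3$ sum to $\sum_jT_{j-3}U^{-1}d_j+o_p(1)$. The matrix $T_{j-3}$ is $\mathcal G_{j-2}$-measurable. For either parity of $j$ and any $\eta>0$, Lemma A.4 gives
$$\mathrm E\Big\|\sum_j\mathbf 1(\|T_{j-3}\|_F\le\eta)\,T_{j-3}U^{-1}d_j\Big\|^2\le C\eta^2 .$$
All the indicators equal one w.p.a.1, so these terms are $o_p(1)$. Time reversal handles $j\le i-3$.

For the remaining terms put $z_t=U^{-1}\sum_{|j-i|\le2}s_j$ when $t\in I_i$. Their sum is $\langle y_ty_t^\top z_t\rangle-\langle(\mathrm Ey_ty_t^\top)z_t\rangle$, with norm at most
$$\|\hat U\|^{1/2}\langle\|y_t\|^2\|z_t\|^2\rangle^{1/2}+C\max_j\|s_j\|.$$
By (3), this is $O_p(\sqrt\varepsilon)+o_p(1)$.

(c) The first claim follows from Lemma A.4 applied to the columns of $\dot g_t$. For the second, apply Lemma A.3 to $\xi_i=\sqrt r\,n^{-1}\sum_{t\in I_i}c_t(\dot g_t-G)$. Here $\sum_i\mathrm E\|\xi_i\|_F^2\le C\varepsilon$, and $\|\mathrm E\hat G-G\|\le Ch/n$. □

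### A.2. Proof of Theorem 1

Fix $K$. Let $\theta=\theta_0+\delta/\sqrt n$ and $\nu=\nu_0+\xi$, with $\|\delta\|\le K\tau_n$ and $\|\xi\|\le K$. All remainders below are uniform in $\delta$ and $\xi$. With $Q_0=Q(\theta_0,\nu_0)$, we claim that these multipliers are feasible w.p.a.1 and that
$$Q(\theta,\nu)-Q_0=(\nu_0+\xi)^\top G\delta-\tfrac12\xi^\top U\xi+o_p(1)(1+\|\delta\|).\tag{5}$$

First put $u_t=\xi^\top y_t$. Since $\rho'(v)=1-v+O(v^2)$, Lemma A.5 gives
$$\begin{aligned}\langle\rho(v_t+u_t)-\rho(v_t)\rangle&=\xi^\top(S-\hat U\nu_0)+O(\langle v_t^4\rangle^{1/2}\langle u_t^2\rangle^{1/2})-\{\tfrac12+o_p(1)\}\xi^\top\hat U\xi\\&=-\tfrac12\xi^\top U\xi+o_p(1).\end{aligned}$$

Next write $\zeta_t=\nu^\top\{g_t(\theta)-g_t\}=n^{-1/2}\nu^\top\dot g_t\delta+\zeta_t'$. By (B.4) and Lemma A.5(c),
$$\sum_t\zeta_t'^2=O_p(r^2/n)\|\delta\|^4=o_p(1)\|\delta\|^2,\qquad \sum_t\zeta_t^2=O_p(r)\|\delta\|^2 .$$
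Let $w_t=\nu^\top\{y_t(\theta)-y_t\}$. The Cauchy–Schwarz and Young inequalities give
$$\max_tw_t^2+\langle w_t^2\rangle\le\frac{C}{n\kappa_2}\sum_t\zeta_t^2=o_p(1/r)\|\delta\|^2=o_p(1).$$
This proves feasibility. Moreover,
$$\langle w_t\rangle=n^{-1/2}\sum_tc_t\zeta_t=\nu^\top G\delta+o_p(1)\|\delta\|.$$
As $\langle v_t^2+u_t^2+w_t^2\rangle=O_p(r)$, the mean value theorem and Cauchy–Schwarz yield
$$\langle\rho(v_t+u_t+w_t)-\rho(v_t+u_t)\rangle=\langle w_t\rangle+o_p(1)\|\delta\| .$$
Adding the two increments proves (5).

For bounded $\delta$, the quadratic in (5) is maximized at $\xi=U^{-1}G\delta$. It is lower by at least $1/2$ on the unit sphere about that point. Concavity in $\nu$ therefore gives, uniformly on bounded sets,
$$Q(\theta)-Q_0=\nu_0^\top G\delta+\tfrac12\delta^\top\mathcal I\delta+o_p(1).\tag{6}$$

For fixed $K_1\ge1$ and $K_1\le\|\delta\|\le K\tau_n$, take $\xi=K_1U^{-1}G\delta/\|\delta\|$ in (5), enlarging $K$ if needed. Then
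$$Q(\theta)-Q_0\ge\|\delta\|\{K_1\lambda_{\min}(\mathcal I)/2-\|G^\top\nu_0\|-o_p(1)\}.$$
We have $G^\top\nu_0=O_p(1)$ and $Q(\theta_0)-Q_0=o_p(1)$. It follows that $\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$. By (6),
$$\sqrt n(\hat\theta_n-\theta_0)=-\mathcal I^{-1}G^\top U^{-1}\sqrt n\,\bar g+o_p(1).$$
Lemma A.2 now proves (i).

The same lemma gives $\|U-V_n\|\to0$ when $h/L_0\to\infty$. This holds if $\liminf h/r^{2/a}>0$. It also holds for $h=\lceil(L_0r^{2/a})^{1/2}\rceil$, for which $r^2h=o(r^{2+2/a})=o(n)$. This proves (ii). □

### A.3. Proof of Theorem 2 and Corollary 1

**Construction.** For (i), take $M=\lceil\ln n\rceil$. For (ii), choose a subsequence and integers $M\le\ln n$ such that $M^3r_*/r\to0$ and $\sum M^{-2}<\infty$ along it. Fix $0<c<\Lambda-1$ and put
$$L=\lfloor\ell/M\rfloor,\qquad q=M/n,\qquad H=\sqrt{c/q}\,/L,\qquad D=2M^2 .$$

Let $E\subset\iota^\perp$ be spanned by the discrete sine and cosine vectors of frequencies $1,\dots,M^2$ in $\mathbb R^r$. Its projection $P_E$ has rank $D$ and constant diagonal $D/r$. For a unit vector $z\in E$, define
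$$w=(\iota+z)/\sqrt2,\qquad \Pi=ww^\top+P_E-zz^\top .$$
Then $\Pi$ is an orthogonal projection, $\iota^\top\Pi\iota=1/2$, and $w_j^2\le\Pi_{jj}\le(D+1)/r$.

Let $\mu=u/\sqrt M$. Take mutually independent variables $\xi_t\sim\mathcal N(0,I_r)$, $B_s\sim\mathrm{Bernoulli}(q)$ and $\zeta_s\sim\mathcal N(\mu w,\Pi)$. Set
$$X_t=\theta\iota+\xi_t+H\sum_{s=t-L+1}^t(B_s\zeta_s-q\mu w).\tag{7}$$

**Membership in the class.** Suppose $|\theta|\le1$ and $|u|\le M^{1/4}$.

The mixing coefficient vanishes at lags $k\ge L$. For $k<L$, replace the pairs $(B_s,\zeta_s)$ that the future shares with the past by independent copies. This makes the future independent of the past and changes it with probability at most $2qL$. Since $(ML)^{a+1}\le n$, the coefficient is at most
$$\alpha^{(n)}(k)=2(ML)^{-a}\,\mathbf 1(k<L).$$
In case (i) this lies below the stated $\alpha(k)$. In case (ii), $\sum_kk\,\alpha^{(n)}(k)^{2/a}\le2M^{-2}$, so the supremum of $\alpha^{(n)}$ over the subsequence is admissible. Thus (B.1) holds.

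The number $N_L$ of nonzero $B_s$ in (7) satisfies $\mathrm EN_L^{2\gamma}\le CqL$. Conditioning on it shows that each coordinate of the last term of (7) has squared $L^{2\gamma}$ norm at most
$$CH^2\frac Dr(qL)^{1/\gamma}\le\frac{CM^3}{r}\,n\ell^{-2-a/\gamma}=\frac{CM^3r_*}{r}\to0 .$$
Hence (B.2) holds for large $n$.

Finally,
$$f(\omega)=I_r+c\,\Big|L^{-1}\sum_{k=1}^Le^{ik\omega}\Big|^2\{\Pi+(1-q)\mu^2ww^\top\}.$$
This gives (B.3) for large $n$. As $L/n\to0$, it also gives $\|V_n-I_r-c\Pi\|\to0$. Consequently, uniformly in the parameters,
$$\sigma_P^2\to\Big\{\frac12+\frac1{2(1+c)}\Big\}^{-1}=\frac{2(1+c)}{2+c}.\tag{8}$$

Given the $B_s$, the vector $\sqrt n\,\bar g$ is Gaussian with mean $o_p(1)$ and covariance $I_r+c\Pi+o_p(1)$. This is the asymptotic normality mentioned in Section 3.

**A more informative experiment.** Let $z$ be uniform on the unit sphere of $E$. Independently, let $\phi$ and $u$ be independent $\mathcal N(0,\psi)$ variables with $\psi$ fixed, and put
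$$\sqrt n\,\theta=\phi+\sqrt{c/2}\;u .$$
The restrictions $|\theta|\le1$ and $|u|\le M^{1/4}$ hold with prior probability tending to one. For finite $T$, ignoring them changes the Bayes risk by $o(1)$.

Reveal the $B_s$ for $2-L\le s\le n$, the marks $\zeta_s$ at which $B_s=1$, and the background vectors $\xi_t+\theta\iota-HLq\mu w$. These determine the sample, so revealing them cannot increase the Bayes risk.

Relabel the revealed marks as $\zeta_1,\dots,\zeta_J$. Then $J/M\to1$ in probability. The background is summarized by its sum divided by $\sqrt n$, which has law $\mathcal N(\phi\iota-\sqrt{c/2}\,uz,\,I_r)$. Its informative components are
$$Y\sim\mathcal N(\phi,1),\qquad W\sim\mathcal N(-\sqrt{c/2}\,uz,\,P_E).$$

Write
$$\zeta_i=\eta_iw+(P_E-zz^\top)\epsilon_i ,$$
where the $\epsilon_i$ are independent standard normal vectors and $\eta_i=\sqrt2\,\iota^\top\zeta_i\sim\mathcal N(u/\sqrt M,1)$. Given $J$ and $\eta=(\eta_i)$, the joint law of $z$ and the marks does not involve $(\phi,u)$.

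**The vector $W$ is asymptotically uninformative.** Let $\mathcal H$ be generated by $\phi,u,Y,J$ and the marks. Let $F=\operatorname{span}(P_E\zeta_1,\dots,P_E\zeta_J)$. The identities $z^\top\zeta_i=\eta_i/\sqrt2$ determine $P_Fz$.

The Gram matrix of the $P_E\zeta_i$ is $\eta\eta^\top/2$ plus a $J\times J$ standard Wishart matrix with $D-1$ degrees of freedom. Since $J/D\to0$, its smallest eigenvalue exceeds $D/2$ w.p.a.1. On that event,
$$\|P_Fz\|^2\le\|\eta\|^2/D=O_p(1/M).$$

The joint law of $z$ and the marks is invariant under the orthogonal group of $E$. Given $\mathcal H$, the vector $z-P_Fz$ is therefore rotationally symmetric in $E\cap F^\perp$. For a conditionally independent copy $z'$ of $z$, w.p.a.1,
$$\mathrm E(|z^\top z'|\mid\mathcal H)\le\|P_Fz\|^2+(D-J)^{-1/2}=o_p(1).$$

We now use the second-moment method for Gaussian mixtures [13]. The $\chi^2$ divergence of the conditional law of $W$ from $\mathcal N(0,P_E)$ equals
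$$\mathrm E\{\exp(cu^2z^\top z'/2)\mid\mathcal H\}-1\le e^{cu^2/2}\,\mathrm E(|z^\top z'|\mid\mathcal H)=o_p(1).$$
The conditional total variation distance thus tends to zero in probability, and hence in mean. Replacing $W$ by independent noise changes the Bayes risk for a bounded loss by $o(1)$.

**The Bayes risk.** After this replacement, the posterior of $(\phi,u)$ depends only on $(Y,J,\eta)$. The posterior of $\sqrt n\,\theta$ is normal with variance
$$\frac1{1+1/\psi}+\frac{c/2}{J/M+1/\psi}\ \xrightarrow{p}\ \frac{1+c/2}{1+1/\psi}.$$
A normal distribution has its smallest expected truncated squared error at its mean [1]. With (8), this gives
$$\liminf_nR_n(T)\ge\mathrm E\min\Big\{\frac{(2+c)^2Z^2}{4(1+c)(1+1/\psi)},\,T\Big\}.$$
Let $\psi\to\infty$ and $c\uparrow\Lambda-1$ to obtain the bound for finite $T$. Letting $T\to\infty$ gives $\liminf R_n(\infty)\ge\mathcal K$. The estimator $\iota^\top\bar X$ shows that $R_n(\infty)\le\mathcal K$. This proves Theorem 2.

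For Corollary 1, necessity follows from Theorem 2(ii), since $\mathcal K>1$. For sufficiency, use the pilot $\iota^\top\bar X$ and the bandwidth in Theorem 1(ii). That theorem applies along every sequence $P_n\in\mathcal P_n(\alpha)$, so $\limsup R_n(T)\le\mathrm E\min(Z^2,T)$. The independent $\mathcal N(\theta\iota,I_r)$ submodel gives the reverse inequality, by the last calculation with $c=0$. □

### A.4. Proof of Theorem 3

Take $M=\lceil\ln n\rceil$, and let $L,q,B_s,\xi_t$ be as in Section A.3. Now put $H=\sqrt{n/L}/M$, so that $H\le r_*$ for large $n$. Define
$$e_t=H\sum_{s=t-L+1}^t(B_s-q),\qquad X_t=(\xi_t,e_t),\qquad g_t(\theta)=(1-\theta)\xi_t+\theta(e_t-1)\iota .$$

The mixing bound of Section A.3 still applies. We have $\mathrm Eg_t(\theta)=-\theta\iota$, $\mathrm Ee_t^2\le1/M$ and, because $\gamma\le4$,
$$\mathrm E|e_t|^\gamma\le CH^\gamma qL\le Cr^{\gamma-2}\le Cr^{\gamma/2}.$$
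As $r=o(n)$, we also have $\|\bar\xi\|=o_p(1)$ and $\|n^{-1}\sum_t\xi_t\xi_t^\top\|\to1$ in probability. These facts verify (A.1)–(A.3) of [17]. Since $g_t(0)=\xi_t$ is Gaussian white noise, (B.3) and the directional condition hold as well.

**The criterion at $\theta=1$.** Here $y_t(1)=x_t\iota$, where $x_t=n^{-1/2}\sum_{|s-t|\le h}(e_s-1)$ and $1\le s\le n$. We have $L\le n^{1/5}\le h$, $e_s\ge-1$ and $HL/h\to\infty$. W.p.a.1 the sample contains a complete burst, and then $\max_tx_t\ge HL/(2\sqrt n)$.

Also $\langle x_t\rangle=-\sqrt n\{1+o_p(1)\}$, while feasibility requires $\nu^\top\iota>-1/\max_tx_t$. Using $\ln(1+x)\le x$, we obtain w.p.a.1
$$Q(1)\le3n/(HL)\le CM^{3/2}r_* .$$

**The criterion at $\theta\ne1$.** Project the $\xi_t$ onto a subspace of $\iota^\perp$ of dimension $r'=\lceil M^3r_*\rceil<r$. Form $y_t'$ and $S'=\langle y_t'\rangle$ from these projections, and let $v_t=S'^\top y_t'$.

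Each $v_t$ is a sum of $r'$ independent products of two centred jointly normal variables. Their variances are at most $1$ and $3h/n$, and their covariance lies in $[0,3h/n]$. Since $r'h/n\le CM^3\ell^{-1/2}\to0$, for each fixed $k$ we have
$$\|v_t\|_{L^k}\le C_k(r'h/n)^{1/2}.$$
A union bound with large $k$ gives $\max_t|v_t|=o_p(1)$. Furthermore, $\langle v_t^2\rangle=O_p(r')$ and $\langle v_t\rangle=\|S'\|^2=r'\{1+o_p(1)\}$.

Choose $\nu=S'/\{M(1-\theta)\}$ and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. W.p.a.1, simultaneously for all $\theta\ne1$,
$$Q(\theta)\ge\frac{\langle v_t\rangle}{M}-\frac{\langle v_t^2\rangle}{M^2}\ge\frac{M^2r_*}{2}>Q(1).\qquad\square$$
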